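# Online Sample Coding: The Price of Zero Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

A server holds a conditional generative model. A client must answer a stream of adaptively chosen prompts with exact samples from it, each before the next prompt arrives. We ask how many bits the server must send when both parties see the prompts and share unlimited randomness hidden from the user.

For linear models with Gaussian noise and weights in a Euclidean ball, we construct one protocol that competes, on every prompt sequence, with the best protocol that knows the sequence in advance. It loses only an absolute constant factor and an additive constant, in any dimension. No dimension-free guarantee of this kind exists for $\ell_p$ balls with $p\ne2$.

For Gaussian models with a $\beta$-Hölder mean on $[0,1]^d$, we find a phase transition at $\beta=d/4$. Above it, $n$ prompts cost $\Theta(n^{d/(2\beta+d)})$ bits, as they do offline. Below it, they cost $\Theta(n^{(d-2\beta)/(d-\beta)})$ bits, polynomially more than both offline coding and online learning.

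The upper bounds extend, with a loss in the constant, to softmax models with bounded logit corrections. For a known number $n$ of prompts, a softmax model with $D$ bounded parameters, whose logits have uniformly bounded first and second derivatives, can be served with $\frac D2\log n+O(1)$ bits.

## 1 Introduction

How many bits does it take to hold a conversation with a remote generative model? A single answer can be delivered by channel simulation, at a cost close to the KL-divergence between the server's distribution and a reference distribution held by the client. Over a long conversation the reference can improve. One may therefore hope that the total cost is the cumulative KL-divergence of a good online learner, which grows much more slowly than the number of answers.

Kobus, Tung and Gündüz (2024) established this, up to a constant factor, for $n$ i.i.d. samples from a distribution on $k$ letters. They gave a protocol with $O(\log n)$ bits and a lower bound of $\frac{k-1}{2}\log n+O(1)$. They proposed extending the idea to prompted models, with a client-side reference that learns from the transmitted samples, and left the connection with online learning open.

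Their method does not reach that setting. Each call to channel simulation has a constant overhead, which they avoid by sending samples in exponentially growing batches. In a conversation, the next prompt may depend on the present answer, so answers cannot be batched. One call per answer gives a linear cost even with an excellent reference.

This paper studies when the overhead can be removed. Our protocol sends noisy measurements of the model before they are needed. The client stores them as a reserve of Fisher information and withdraws from it exactly what one answer requires. The noise in the measurements becomes part of the noise in the answers, which keeps the answers exact.

Our contributions are the following.

- For Gaussian linear models on a Euclidean ball, we determine the online cost of every prompt sequence up to absolute constants. It matches the offline cost (Theorems 5.1 and 5.3).
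- For Gaussian models with Hölder means, we determine the online cost up to constants when $\beta\neq d/4$, and up to a logarithmic factor when $\beta=d/4$. Bits and learning regret separate polynomially exactly when $\beta<d/4$ (Theorem 6.3).
- We show that the first result nearly characterizes Hilbert space. A bounded ratio of online to offline cost forces the space of prompts to have type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon>0$ (Corollary 6.5).
- We transfer the upper bounds to token models with bounded logit corrections and any vocabulary size (Section 7).

**Table 1: Order of the number of bits for $n$ exact Gaussian answers.** The quantity $R$ is defined in (1), and additive constants are ignored.

| Class of means | Prompts known in advance | Prompts revealed one at a time |
|---|---|---|
| Linear, Euclidean ball | $R(z^n)$ | $R(z^n)$ |
| Hölder, $\beta>d/4$ | $n^{d/(2\beta+d)}$ | $n^{d/(2\beta+d)}$ |
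| Hölder, $\beta<d/4$ | $n^{d/(2\beta+d)}$ | $n^{(d-2\beta)/(d-\beta)}$ |

## 2 Notation

Logarithms have base 2, and $\log_+x=\max(\log x,0)$. We write $z^n=(z_1,\dots,z_n)$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order. The standard normal distribution function is $\Phi$, and $\operatorname{sgn}0=1$. The unit ball of $\ell_p^m$ is $\mathbb B_p^m$. Positive constants $c,C$ may change from line to line. The relation $\asymp$ means equality up to constant factors.

## 3 Background

One-shot channel simulation with shared randomness was developed by Harsha et al. (2010) and Li and El Gamal (2018). Its overhead has recently been determined much more precisely (Li, 2026; Flamich et al., 2026). These results concern a target distribution that is fixed before the message is sent. The same is true of the multiple-sample problems of Choi and Li (2021) and Kobus et al. (2024).

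On the learning side, the log-loss regret of linear and kernel prediction is controlled by a log-determinant (Azoury and Warmuth, 2001; Kakade et al., 2005). Mourtada (2023) characterized the redundancy of Gaussian models with a constrained mean. These results count no transmitted bits. To our knowledge, exact sample coding with adaptive prompts has not been characterized before.

We use three known tools.

**Lemma 3.1 (Li and El Gamal, 2018).** *For every distribution $Q$ on $\mathbb R^k$, there is a prefix code with shared randomness that delivers an exact sample from any $P\ll Q$, with expected length at most $2D_{\rm KL}(P\|Q)+5$.*

Indeed, their Poisson functional representation selects an index $K$ with $\mathbf E\log K\le D_{\rm KL}(P\|Q)+1.54$. The Elias gamma code describes $K$ in at most $2\log K+1$ bits.

The second tool is layered dithered quantization (Wilson, 2000; Agustsson and Theis, 2020; Hegazy and Li, 2022). We include the proof of the two length bounds that we need.

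**Lemma 3.2.** *A server that knows $u\in\mathbb R$ can deliver an exact sample from $\mathcal N(u,1)$ with expected length at most*

*(a) $2+|u-\hat u|$, for any prediction $\hat u$ known to both parties;*

*(b) $a$, if both parties know that $|u|\le a$.*

*Proof.* The parties share $\zeta$ uniform on $[0,1)$ and an independent $\Delta$, equal to twice the norm of a standard Gaussian vector in $\mathbb R^3$. The server sends $K=\lfloor (u-\hat u)/\Delta+\zeta\rfloor$. The client outputs $Y=\hat u+\Delta(K+\frac12-\zeta)$.

Given $\Delta$, the error $Y-u$ is uniform on $(-\Delta/2,\Delta/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so $Y-u\sim\mathcal N(0,1)$. Also $\mathbf E\Delta^{-1}=(2\pi)^{-1/2}<\frac12$.

For (a), a signed unary code uses $2+|K|$ bits, and $\mathbf E|K|=|u-\hat u|\,\mathbf E\Delta^{-1}$. For (b), take $\hat u=0$. Given $(\Delta,\zeta)$, the integer $K$ has $J+1$ possible values, where $\mathbf EJ=2a\,\mathbf E\Delta^{-1}\le a$. A fixed-length code uses $\lceil\log(J+1)\rceil\le J$ bits. $\square$

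In (b), nothing is sent when $J=0$, and both parties know when this happens.

**Lemma 3.3 (Nacu and Peres, 2005, Theorem 2 and Proposition 21).** *Let $\mathcal I\subset(0,1)$ be a closed interval, and let $g:\mathcal I\to(0,1)$ be real analytic. Independent tosses of a coin of unknown bias $p\in\mathcal I$ can be turned into one toss of bias exactly $g(p)$. The expected number of tosses is bounded uniformly in $p$.*

## 4 Communication of prompted samples

### 4.1 Online and offline protocols

Let $\mathcal F$ be a class of real functions on a set of prompts. The server knows $f\in\mathcal F$. The server and the client share unlimited randomness $S$. Round $t$ has three steps.

1. A user announces a prompt $z_t$ to both parties. It may depend on $f$, on earlier answers, and on the user's own randomness, which is independent of the protocol's.
2. The server sends a word $M_t$ from a prefix code determined by $(S,z^t,M^{t-1})$. This code may consist of the empty word alone.
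3. The client gives an answer $X_t$, which is a function of $V_t=(S,z^t,M^t)$.

The user's *view* consists of its own randomness and the prompts and answers so far. The protocol is *exact* if, for every $f$ and every user, the law of $X_t$ given the preceding view is $\mathcal N(f(z_t),1)$. Section 7 replaces Gaussian answers by tokens.

Let $\Lambda_t$ be the total length of $M^t$. The online cost is
$$L_n(\mathcal F)=\inf_{\text{exact protocols}}\ \sup_{f,\ \text{user}}\mathbf E\Lambda_n .$$
The offline cost $L^{\rm off}(\mathcal F,z^n)$ is the same minimax quantity when $z^n$ is fixed and known in advance. Put $L_n^{\rm off}(\mathcal F)=\sup_{z^n}L^{\rm off}(\mathcal F,z^n)$. Clearly $L_n^{\rm off}\le L_n$.

Exact protocols can be combined. If several of them use independent parts of $S$, each can regard the rest of the system as its user. Every answer then has the correct law given all earlier answers of all the protocols.

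### 4.2 What a short transcript can do

Our upper bounds use ordinary prefix codes. Our lower bounds also allow real-valued lengths satisfying Kraft's inequality, so they apply even when a round may cost a fraction of a bit.

Call a shortest word of the code in round $t$ the *default*, breaking ties in a fixed way. Let $\tilde X_t$ be the answer that it would produce. This is a function of $(V_{t-1},z_t)$.

**Lemma 4.1.** *Let $f$ be random, and let the prompts be independent of $f$ and of the protocol's randomness.*

*(a) $I(f;V_t)\le\mathbf E\Lambda_t$.*

*(b) Given $(S,z^t)$, at most $2^\ell$ transcripts $M^t$ have length at most $\ell$.*

*(c) $\sum_{t\le n}\mathbf P(X_t\ne\tilde X_t)\le\mathbf E\Lambda_n$.*

*Proof.* Given $(S,z^t)$, the transcript lengths satisfy Kraft's inequality. This gives (b), and also $I(f;V_t)\le H(M^t\mid S,z^t)\le\mathbf E\Lambda_t$. A code cannot have two words of length below one, so every non-default word costs at least one bit. This gives (c). $\square$

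## 5 Online sample coding

Let $\mathcal F_B$ consist of the functions $z\mapsto\langle\theta,z\rangle$ on $\mathbb R^D$ with $\|\theta\|\le B$, where $B>0$. Let $\sigma_1,\dots,\sigma_D$ be the eigenvalues of $\Sigma=\sum_{t\le n}z_tz_t^\top$. Define
$$W(\lambda)=\sum_i\log_+\frac{\sigma_i}{\lambda},\qquad R(z^n)=\inf_{\lambda>0}\{\lambda B^2+W(\lambda)\}.\tag{1}$$

**Theorem 5.1 (Online sample coding).** *There is an exact protocol, depending only on $B$ and $D$, such that for every $\|\theta\|\le B$, every user and every $n$,*
$$\mathbf E\Lambda_n\le 22+110\,\mathbf E R(z^n).$$

The constants do not depend on $D$, and the prompts need not be bounded. The theorem therefore covers a ball in any reproducing kernel Hilbert space on a finite prompt set.

Since $W(\lambda)\le\log\det(I+\Sigma/\lambda)$, the cost is at most a constant multiple of the usual log-determinant regret bound, plus a constant. Since $\log_+x\le x$, we also have
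$$R(z^n)\le2B\sqrt{\operatorname{tr}\Sigma}.\tag{2}$$

### 5.1 Storing precision

Call $h\sim\mathcal N(A\theta,A)$ a *reserve of precision $A$*. If $y\sim\mathcal N(\langle\theta,w\rangle,1)$ is independent of $h$, then $h+yw$ is a reserve of precision $A+ww^\top$.

This operation can be reversed without knowing $\theta$. That fact is familiar from the comparison of linear normal experiments (Hansen and Torgersen, 1974) and from data fission (Leiner et al., 2025).

**Lemma 5.2.** *Let $h$ be a reserve of precision $A\succ zz^\top$, and let $G$ be an independent standard normal variable. Set*
$$X=z^\top A^{-1}h+\sqrt{1-z^\top A^{-1}z}\;G,\qquad h'=h-Xz.$$
*Then $X\sim\mathcal N(\langle\theta,z\rangle,1)$, and $h'$ is a reserve of precision $A-zz^\top$ independent of $X$.*

*Proof.* The pair is jointly Gaussian, with $\operatorname{Var}X=1$ and $\operatorname{Cov}(h,X)=z$. Hence $\operatorname{Cov}(h',X)=0$ and $\operatorname{Cov}h'=A-zz^\top$. The means are immediate. $\square$

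### 5.2 Online sample coding algorithm

The algorithm tracks the precision $T$ received and the precision $U$ spent. When the reserve cannot cover a prompt, the server refills it along the direction in which the largest fraction of $T$ is needed. Each refill doubles $\det T$. Determinant doubling is also used to limit policy changes in linear bandits (Abbasi-Yadkori et al., 2011).

**Algorithm 1: Online Sample Coding**

Begin with epoch $j=0$. To start epoch $j$:

1. Set $\lambda=2^j/B^2$. Send a fresh $h\sim\mathcal N(\lambda\theta,\lambda I)$ by Lemma 3.1, with $Q=\mathcal N(0,\lambda I)$.
2. Set $T=\lambda I$, $U=0$ and $s=0$.

On receiving a prompt $z$:

3. While $T-U-zz^\top$ is not positive definite, call for a refill:
   - If this epoch has already made $2^j$ refills, start epoch $j+1$ and return to step 3.
   - Otherwise, let $v$ be a unit top eigenvector of $T^{-1/2}(U+zz^\top)T^{-1/2}$, and put $w=T^{1/2}v$.
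   - Send $y\sim\mathcal N(\langle\theta,w\rangle,1)$ by Lemma 3.2(a), with $\hat u=w^\top T^{-1}s$.
   - Update $h\leftarrow h+yw$, $s\leftarrow s+yw$ and $T\leftarrow T+ww^\top$.
4. Apply Lemma 5.2 with $A=T-U$. Answer $X$, and update $h\leftarrow h'$ and $U\leftarrow U+zz^\top$.

Every random step uses a fresh part of $S$. The times and directions of the refills depend only on the prompts, so the client always knows whether a message is coming.

Appendix A proves Theorem 5.1 using two potentials. The first bounds the number of refills and ignores all small eigenvalues of $\Sigma$. The second shows that refills cost a constant number of bits on average, even when their directions depend on earlier noise.

### 5.3 Lower bound

**Theorem 5.3 (Online sample coding: lower bound).** *For every $z^n$, $L^{\rm off}(\mathcal F_B,z^n)\ge R(z^n)/18$. Consequently, on every fixed prompt sequence, Algorithm 1 uses at most $2000\,(1+L^{\rm off}(\mathcal F_B,z^n))$ bits in expectation.*

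*Proof.* This is a standard water-filling argument. Assume $\Sigma\ne0$, since otherwise $R=0$. By continuity, some $\lambda>0$ satisfies $\lambda B^2=W(\lambda)$, and then $R\le2W(\lambda)$.

In an eigenbasis of $\Sigma$, take independent $\theta_i$ uniform on $[-\tau_i,\tau_i]$. Here $\tau_i^2=1/\lambda-1/\sigma_i$ if $\sigma_i>\lambda$, and $\tau_i=0$ otherwise. Since $1-1/x\le\log x$ for $x\ge1$, we have $\|\theta\|^2\le W(\lambda)/\lambda=B^2$.

An orthogonal transformation of $X^n$ gives the independent observations $\sqrt{\sigma_i}\,\theta_i+G_i$ for $\sigma_i>0$, with standard normal $G_i$. The entropy power inequality and concavity give
$$I(\theta;X^n)\ge\frac12\sum_i\log\Big(1+\frac{2\sigma_i\tau_i^2}{\pi e}\Big)\ge\frac1{\pi e}\sum_i\log(1+\sigma_i\tau_i^2)=\frac{W(\lambda)}{\pi e}.$$
Lemma 4.1(a) and $2\pi e<18$ complete the proof. $\square$

## 6 The price of zero delay

### 6.1 Many small parameters

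Suppose there are $m$ prompts, each with an unrelated mean of size at most $a\le1$. Offline, an answer costs at most about $a^2$ bits. Online, there are two natural options. The server can pay about $a$ bits after seeing the prompt. It can also pay about $a^2$ bits in advance for each of the $m$ possible prompts. The next lemma shows that no protocol beats both options.

**Lemma 6.1.** *Suppose that on some $m$ prompts, $\mathcal F$ realizes every pattern $(a\varepsilon_1,\dots,a\varepsilon_m)$ with $\varepsilon_i=\pm1$, where $0<a\le1$. Choose $\varepsilon$ uniformly, and draw the prompts independently and uniformly from these $m$. Then every exact online protocol satisfies*
$$\mathbf E\Lambda_n\ge c\min\{na,\ ma^2\}$$
*for an absolute constant $c>0$.*

*Proof.* The argument adapts the one-way lower bound for the index function (see Kremer et al., 1999). Put $L=\mathbf E\Lambda_n$, and let $i_t$ be the index of prompt $t$. Exactness gives
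$$\mathbf E[\varepsilon_{i_t}\operatorname{sgn}X_t]=\alpha:=2\Phi(a)-1\ge0.48a.$$

Let $\mu_i=\mathbf E[\varepsilon_i\mid V_{t-1}]$. Pinsker's inequality, independence of the signs and Lemma 4.1(a) give
$$\sum_i\mathbf E\mu_i^2\le2\sum_iI(\varepsilon_i;V_{t-1})\le2I(\varepsilon;V_{t-1})\le2L.$$
The index $i_t$ is independent of $(\varepsilon,V_{t-1})$, and $\tilde X_t$ is a function of $(V_{t-1},i_t)$. Therefore
$$\mathbf E[\varepsilon_{i_t}\operatorname{sgn}\tilde X_t]\le\frac1m\sum_i\mathbf E|\mu_i|\le\sqrt{2L/m}.$$
Summing over $t$ and using Lemma 4.1(c), we obtain $n\alpha\le n\sqrt{2L/m}+2L$. Hence $L\ge\min\{n\alpha/4,\ m\alpha^2/8\}$. $\square$

For the upper bound, we combine the two options.

**Lemma 6.2.** *Let $\mathcal F$ consist of all functions from $\{1,\dots,m\}$ to $[-a,a]$, where $a>0$. For an absolute constant $C$,*
$$L_N(\mathcal F)\le C\min\Big\{m\log\Big(2+\frac{Na^2}{m}\Big),\ \ 1+m^{1/3}(Na^2)^{2/3}\Big\}.$$

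*Proof.* For the first bound, apply Theorem 5.1 to the standard basis vectors, with $B^2=ma^2$. Take $\lambda=a^{-2}$ in (1). Concavity gives $R\le m+m\log(1+Na^2/m)$.

For the second bound, suppose first that $N\le ma$. Using Lemma 3.2(b) in every round costs at most $Na\le m^{1/3}(Na^2)^{2/3}$.

Otherwise, put $r=\lceil(N/(ma))^{2/3}\rceil$. Send $Y\sim\mathcal N(\sqrt r f,I_m)$ by Lemma 3.1 with $Q=\mathcal N(0,I_m)$, at cost at most $5+2mra^2$. From $Y_i$, the client forms a stock of $r$ answers
$$Y_i/\sqrt r+G_k-\bar G,\qquad k=1,\dots,r,$$
where the $G_k$ are fresh standard normal variables with average $\bar G$. These answers are independent with law $\mathcal N(f(i),1)$.

Each occurrence of prompt $i$ consumes one answer. If its stock is empty, the server first sends a fresh $Y_i$ by Lemma 3.2(b), at expected cost at most $a\sqrt r$. This happens at most $N/r$ times in total. Unused answers are independent of the user's view, so the protocol is exact. Its cost is at most
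$$5+2mra^2+Na/\sqrt r\le5+5m^{1/3}(Na^2)^{2/3}.\qquad\square$$

### 6.2 Smooth models

Let $\mathcal H^\beta$ be the unit ball of the Hölder space $C^\beta([0,1]^d)$.

**Theorem 6.3 (Phase transition).** *Fix $\beta>0$ and $d\ge1$. For $n\ge2$, with constants depending only on $\beta$ and $d$, we have $L_n^{\rm off}(\mathcal H^\beta)\asymp n^{d/(2\beta+d)}$ and*
$$L_n(\mathcal H^\beta)\asymp\begin{cases}n^{d/(2\beta+d)},&\beta>d/4,\\[2pt] n^{(d-2\beta)/(d-\beta)},&\beta<d/4.\end{cases}$$
*At $\beta=d/4$, we have $cn^{2/3}\le L_n(\mathcal H^\beta)\le Cn^{2/3}(\log n)^{5/3}$.*

The proof is in Appendix B. At a resolution of $m$ cells, the amplitude is $a\asymp m^{-\beta/d}$. The second bound of Lemma 6.2 is then of order $1+n^{2/3}m^{(1-4\beta/d)/3}$. Thus fine scales dominate exactly when $\beta<d/4$.

For every $\beta$, Bayesian prediction over a supremum-norm net has cumulative KL-divergence $O(n^{d/(2\beta+d)})$, as in Yang and Barron (1999). By the chain rule, this holds for adaptive prompts too. Below the threshold, no exact protocol attains this learning rate, whatever information the server chooses to send. The lower bound needs only i.i.d. prompts. For Lipschitz models with $d=10$, for example, the offline cost is of order $n^{5/6}$ and the online cost is of order $n^{8/9}$.

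### 6.3 Other norms

For a symmetric convex body $K\subset\mathbb R^m$, let $\mathcal F_K=\{\langle\theta,\cdot\rangle:\theta\in K\}$. Its *competitive ratio* $\rho(K)$ is the infimum of all $\rho$ for which some exact online protocol satisfies
$$\sup_{\theta\in K}\mathbf E\Lambda_n\le\rho\,\big(1+L^{\rm off}(\mathcal F_K,z^n)\big)$$
for every $n$ and every fixed $z^n$. The ratio is invariant under linear changes of coordinates.

**Theorem 6.4.** *If $\mathbb B_2^m\subset K\subset\kappa\mathbb B_2^m$, then $\rho(K)\le2000\kappa^2$. If $\mathbb B_p^m\subset K\subset2\mathbb B_p^m$ and $m$ is sufficiently large in terms of $p$, then*
$$\rho(K)\ge\begin{cases}c_p\log m,&1\le p<2,\\ c_p\,m^{1/3-2/(3p)},&2<p\le\infty.\end{cases}$$

The proof is in Appendix C. For a real Banach space $Y$ of prompts, let $\rho(Y)$ be the supremum of the competitive ratios of the unit balls of $E^*$, over finite-dimensional subspaces $E\subset Y$.

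**Corollary 6.5.** *Let $Y$ be infinite-dimensional. If $Y$ is isomorphic to a Hilbert space, then $\rho(Y)<\infty$. If $\rho(Y)<\infty$, then $Y$ has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$.*

*Proof.* The first statement follows from the upper bound in Theorem 6.4. For the second, let $s$ be either the supremum of the types of $Y$ or the infimum of its cotypes. By Maurey and Pisier (1976), $Y$ contains a subspace $E$ that is 2-isomorphic to $\ell_s^m$, for every $m$. In suitable coordinates, the unit ball of $E^*$ lies between $\mathbb B_p^m$ and $2\mathbb B_p^m$, where $1/p+1/s=1$. Theorem 6.4 forces $s=2$. $\square$

## 7 Generative models

Suppose the client holds a base model $Q(x\mid z)$ on a countable vocabulary, and the server holds
$$P_f(x\mid z)\propto Q(x\mid z)\,e^{f(z,x)},\qquad f\in\mathcal F.$$
Define $L_n^{\rm tok}(\mathcal F)$ as in Section 4, now requiring answers with law $P_f(\cdot\mid z_t)$. A prompt may contain the whole conversation, so this includes autoregressive generation. We write $L_n(\mathcal F)$ for the Gaussian cost when the prompts are pairs $(z,x)$.

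**Theorem 7.1.** *If $|f|\le b$ for all $f\in\mathcal F$, then $L_n^{\rm tok}(\mathcal F)\le C(b)L_n(\mathcal F)$. The constant depends on neither $Q$ nor the vocabulary.*

*Proof.* We use rejection sampling with a Bernoulli factory, as in Dughmi et al. (2017). Draw $x\sim Q(\cdot\mid z)$ from the shared randomness. Submit $(z,x)$ repeatedly to a Gaussian protocol. The signs of its answers are independent coins of bias $\Phi(f(z,x))$.

Apply Lemma 3.3 to $g(p)=\exp(\Phi^{-1}(p)-b-1)$ on $[\Phi(-b),\Phi(b)]$. This gives a coin of bias $e^{f(z,x)-b-1}$. Output $x$ on heads, and otherwise draw a new $x$. The output has exactly the required law. Each trial succeeds with probability at least $e^{-2b-1}$, so one token needs at most $C'(b)$ Gaussian answers in expectation.

Restart the Gaussian protocol with fresh randomness after every $n$ of its answers. For $n$ tokens, the expected number of runs is at most $C'(b)+1$. Given that a run starts, its expected cost is at most the worst-case cost of the Gaussian protocol. The server can reproduce all the client's steps, so it can concatenate the messages for one token into a single word. $\square$

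For example, let $f=\langle\theta,\phi(z,x)\rangle$ with $\|\phi\|\le1$ and $\|\theta\|\le B$. The token cost is then at most $C(B)(1+\sup R)$, where the supremum is over sequences of $n$ feature vectors. By (2), this is $O_B(\sqrt n)$ in every dimension and for every vocabulary.

**Corollary 7.2.** *Let $P_\theta(x\mid z)\propto\exp u_\theta(z,x)$ on a finite vocabulary, with $\theta\in[0,1]^D$. Suppose $u$ is twice continuously differentiable in $\theta$, with gradient norm and Hessian operator norm at most $H$ for all $\theta,z,x$. For known $n$, there is an exact online protocol with expected cost at most*
$$\frac D2\log n+C(D,H).$$

*Proof.* First send a grid point $\theta_0$ with $\|\theta-\theta_0\|\le\sqrt{D/n}$, using at most $\frac D2\log n+D+1$ bits. Take $Q=P_{\theta_0}$ and $f=u_\theta-u_{\theta_0}$. Then $|f|\le H\sqrt D$, and
$$f=\langle\theta-\theta_0,\nabla u_{\theta_0}\rangle+r,\qquad |r|\le HD/(2n).$$

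A Gaussian answer for $f$ is $(Y_1+Y_2)/\sqrt2$, where $Y_1$ and $Y_2$ are independent Gaussian answers for $\sqrt2$ times the two summands. By Theorem 5.1 and (2), $n$ answers of the first kind cost $O(1+H\sqrt D)$. By Lemma 3.2(b), $n$ answers of the second kind cost at most $HD$. Now apply Theorem 7.1. $\square$

Suppose some finite set of prompts has nonsingular total Fisher information at an interior parameter. Cycling through these prompts, Lemma 4.1(a) and the redundancy bound of Rissanen (1984) show that the coefficient $D/2$ cannot be improved. Thus the lower-bound coefficient of Kobus et al. (2024), half the number of parameters, is attained for smooth prompted models with zero delay.

## 8 Limitations and further work

We count only bits sent by the server. We assume exact real arithmetic and unlimited shared randomness that the user cannot see. Apart from step 1, Algorithm 1 uses only linear algebra and scalar quantization. Step 1 invokes general channel simulation, for which we claim no efficient running time.

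The constants have not been optimized, and our bound on $C(b)$ grows at least exponentially in $b$. We report no experiments. The guarantee for every individual prompt sequence is proved for Gaussian answers. For tokens, we prove worst-case bounds.

Three questions remain open: the logarithmic factor at $\beta=d/4$, the growth of $\rho(\mathbb B_1^m)$, and whether a space with finite competitive ratio must be isomorphic to a Hilbert space.

## 9 Conclusion

Exact interactive sampling does not require a message for every answer. For Gaussian linear models on a Euclidean ball, a reserve of noisy measurements achieves the offline cost up to constants on every prompt sequence. The correspondence between bits and learning has limits, however. The constant-factor guarantee fails for every other $\ell_p$ geometry, and for Hölder models a polynomial gap opens exactly below smoothness $d/4$.

## A Online sample coding proof

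*Proof of Theorem 5.1.*

**Exactness.** We maintain the invariant that, given the user's view,
$$h\sim\mathcal N\big((T-U)\theta,\ T-U\big).$$
The epoch, the matrices $T,U$ and the refill directions are functions of the prompts. They are therefore fixed by this conditioning.

The invariant holds at the start of an epoch. In a refill, $y-\langle\theta,w\rangle$ is standard normal given the entire past, including $h$. So a refill preserves the invariant.

By Lemma 5.2, an answer has the correct conditional law and is conditionally independent of the updated $h$. The invariant therefore persists when the answer joins the view. The next prompt is a function of that view and reveals nothing further.

**Number of refills.** Fix the realized prompts $z^n$ and an epoch with parameter $\lambda$. Let $\Sigma'$ be the positive part of the symmetric matrix $2\Sigma-\lambda I$. Since $T\succeq\lambda I$, we have $2\Sigma\preceq T+\Sigma'$. Consider
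$$\Psi(T)=\log\det(T+\Sigma')-\log\det T\ge0.$$
Its initial value is $\Psi(\lambda I)=W(\lambda/2)$.

When a refill is called for, the positive semidefinite matrix $T^{-1/2}(U+zz^\top)T^{-1/2}$ has top eigenvalue at least one. It therefore dominates $vv^\top$. Consequently,
$$2ww^\top\preceq2(U+zz^\top)\preceq2\Sigma\preceq T+\Sigma'.$$
Thus $w^\top(T+\Sigma')^{-1}w\le\frac12$, whereas $w^\top T^{-1}w=1$. By the matrix determinant lemma,
$$\Psi(T+ww^\top)-\Psi(T)\le\log\tfrac32-\log2=-\log\tfrac43.$$
This argument also applies to a final call that is refused. Hence the epoch calls for at most $2.41\,W(\lambda/2)$ refills.

**Number of epochs.** If epoch $j\ge1$ is reached within the first $n$ rounds, the preceding epoch called for more than $2^{j-1}$ refills. Hence
$$2^{j-1}\le2.41\,W(2^{j-2}/B^2).$$
Take any $\lambda>0$. If $\lambda\ge2^{j-2}/B^2$, then $2^j\le4\lambda B^2$. Otherwise, since $W$ is nonincreasing, $2^j\le4.82\,W(\lambda)$. Every prompt is therefore answered after finitely many steps, and the last epoch $j_*$ satisfies
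$$2^{j_*}\le1+5R(z^n).\tag{3}$$

**Cost of an epoch.** Condition on the entire past at the start of epoch $j$. Step 1 has KL-divergence $\frac{\log e}{2}\lambda\|\theta\|^2$. It therefore costs at most $1.45\cdot2^j+5$ bits in expectation.

For the refills, we use the usual ridge-regression potential (see Azoury and Warmuth, 2001). Put
$$\eta=s-T\theta,\qquad\Omega=\eta^\top T^{-1}\eta\ge0.$$
Initially, $\Omega=\lambda\|\theta\|^2\le2^j$. In a refill, the prediction error is
$$\delta=\hat u-\langle\theta,w\rangle=w^\top T^{-1}\eta.$$
The vector $\eta$ becomes $\eta+\xi w$, where $\xi=y-\langle\theta,w\rangle$ is standard normal given the entire past. Since $w^\top T^{-1}w=1$, the Sherman–Morrison formula gives
$$\Omega_{\rm new}=\Omega+2\xi\delta+\xi^2-\tfrac12(\delta+\xi)^2.$$
The conditional expected increment is $(1-\delta^2)/2$. There are at most $2^j$ refills, and $\Omega$ remains nonnegative. Summing over the refills made within the first $n$ rounds gives
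$$\mathbf E\sum\delta^2\le2\cdot2^j+2^j.$$

By Lemma 3.2(a), a refill has conditional expected length at most $2+|\delta|\le\frac52+\frac12\delta^2$. All refills together thus cost at most $4\cdot2^j$ in expectation, and the whole epoch costs at most $11\cdot2^j$.

Whether an epoch starts is decided before its randomness is used. Therefore, by (3),
$$\mathbf E\Lambda_n\le11\sum_{j\ge0}2^j\,\mathbf P(j_*\ge j)\le22\,\mathbf E2^{j_*}\le22+110\,\mathbf ER(z^n).\qquad\square$$

## B Phase transition proof

*Proof of Theorem 6.3.* All constants depend only on $\beta$ and $d$. We use three standard facts (Giné and Nickl, 2016, Chapter 4).

1. **Nets.** For $0<\epsilon\le1$, the class $\mathcal H^\beta$ has a supremum-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/\beta}$.
2. **Bumps.** For every integer $k\ge1$, sums of disjoint smooth bumps in $\mathcal H^\beta$ realize all sign patterns on $m=k^d$ points, with amplitude $a=ck^{-\beta}\le1$.
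3. **Wavelets.** There are functions $\psi_{jk}$, for $j\ge0$ and $1\le k\le m_j\asymp2^{jd}$, with $|\psi_{jk}|\le1$. At each point, at most $\kappa=O(1)$ functions of each level are nonzero. Every $f\in\mathcal H^\beta$ has coefficients $|c_{jk}|\le C2^{-jβ}$ such that, for every $J$,
$$f=\sum_{j\le J}\sum_kc_{jk}\psi_{jk}+r_J,\qquad\|r_J\|_\infty\le C2^{-J\beta}.$$

**Offline cost.** Send a net point, and use its answer distribution as the reference in Lemma 3.1. The cost is at most $C(\epsilon^{-d/\beta}+n\epsilon^2+1)$. Taking $\epsilon=n^{-\beta/(2\beta+d)}$ gives the upper bound.

For the lower bound, use bumps with $k=\lfloor n^{1/(2\beta+d)}\rfloor$ and independent uniform signs. Prompt each point at least $r=\lfloor n/m\rfloor$ times. Since $ra^2\ge c$, the answers carry at least a constant amount of information about each sign. Lemma 4.1(a) gives a cost of at least $cm\asymp n^{d/(2\beta+d)}$.

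**Online lower bound.** The offline bound suffices when $\beta\ge d/4$. When $\beta<d/4$, use bumps with $k=\lceil n^{1/(d-\beta)}\rceil$. Then
$$na\asymp ma^2\asymp n^{(d-2\beta)/(d-\beta)},$$
and Lemma 6.1 applies.

**Online upper bound.** Choose a level $J$ and positive weights $\nu_j$ with $\kappa\sum_{j\le J}\nu_j\le\frac12$. For each $j\le J$, run an independent protocol from Lemma 6.2 for the means $(c_{jk}/\sqrt{\nu_j})_k$. Its parameters are $m=m_j$, $a=C2^{-j\beta}/\sqrt{\nu_j}$ and $N=\kappa n$.

At prompt $z$, obtain an answer $Y_{jk}$ for every $(j,k)$ with $j\le J$ and $\psi_{jk}(z)\ne0$. Also send $Y\sim\mathcal N(\sqrt2\,r_J(z),1)$ by Lemma 3.2(b). Given the user's view, the variable
$$\sum_{j\le J}\sum_k\sqrt{\nu_j}\,\psi_{jk}(z)Y_{jk}+Y/\sqrt2$$
is Gaussian with mean $f(z)$. Its variance is known to the client and is at most one. The client adds independent Gaussian noise to make the variance exactly one.

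The total cost is at most $Cn2^{-J\beta}+C\sum_{j\le J}\min\{A_j,A_j'\}$, where
$$A_j=2^{jd}\log\Big(2+\frac{n2^{-j(2\beta+d)}}{\nu_j}\Big),\qquad A_j'=1+n^{2/3}\,2^{j(d-4\beta)/3}\,\nu_j^{-2/3}.$$
Put $\gamma=|d-4\beta|/4$.

*Case $\beta>d/4$.* Take
$$J=\lceil(\log n)/\beta\rceil,\qquad j_0=\lfloor(\log n)/(2\beta+d)\rfloor,\qquad\nu_j=c2^{-\gamma|j-j_0|}.$$
The remainder costs $O(1)$. For $j\le j_0$, we have $A_j\le C2^{jd}(1+j_0-j)$, and these terms sum to $O(2^{j_0d})$. For $j>j_0$, the terms $A_j'-1$ decrease geometrically, with ratio $2^{-(4\beta-d)/6}$. Their sum is
$$O\big(n^{2/3}2^{j_0(d-4\beta)/3}\big)=O(2^{j_0d}).$$
The total is $O(J+2^{j_0d})=O(n^{d/(2\beta+d)})$.

*Case $\beta<d/4$.* Take $J=\lceil(\log n)/(d-\beta)\rceil$ and $\nu_j=c2^{-\gamma(J-j)}$. The terms $A_j'-1$ increase geometrically, with ratio $2^{(d-4\beta)/6}$. The total is
$$O\big(J+n^{2/3}2^{J(d-4\beta)/3}+n2^{-J\beta}\big)=O\big(n^{(d-2\beta)/(d-\beta)}\big).$$

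*Case $\beta=d/4$.* Take $J=\lceil(\log n)/(d-\beta)\rceil$ and $\nu_j=c/(J+1)$. The remainder costs $O(n^{2/3})$, and $\sum_jA_j'=O(n^{2/3}(\log n)^{5/3})$. $\square$

## C Competitive ratio proof

*Proof of Theorem 6.4.* For the upper bound, run Algorithm 1 with $B=\kappa$. The value of $R$ at radius $\kappa$ is at most $\kappa^2$ times its value at radius one. Theorem 5.3 and the inclusion $\mathbb B_2^m\subset K$ give the result.

For the lower bounds, Lemma 3.1 with $Q=\mathcal N(0,I_n)$ gives
$$L^{\rm off}(\mathcal F_K,z^n)\le5+8\sup_{\theta\in\mathbb B_p^m}\theta^\top\Sigma\theta.\tag{4}$$
In each case, we choose independent random prompts for which the right side has expectation at most $C_p$. It then suffices to bound the average online cost from below under a prior on $\mathbb B_p^m$.

**Case $p>2$.** Put $r=p/(p-2)$, with $r=1$ when $p=\infty$, and let $n=\lceil m^{2/3}\rceil\le m$. Draw the prompts uniformly from the vectors $n^{-1/(2r)}e_i$, where $e_1,\dots,e_m$ is the standard basis.

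Let $N_i$ count the occurrences of prompt $i$. By Hölder's inequality, the supremum in (4) is at most $n^{-1/r}(\sum_iN_i^r)^{1/r}$. Each $N_i$ is binomial with mean $n/m\le1$, so $\mathbf EN_i^r\le C_p\,n/m$. Jensen's inequality bounds the expected supremum by a constant depending only on $p$.

The parameters $\theta\in m^{-1/p}\{\pm1\}^m$ realize all sign patterns with amplitude $a=n^{-1/2}(n/m)^{1/p}\le1$. Lemma 6.1 gives an average cost of at least
$$c\min\big\{n^{1/2}(n/m)^{1/p},\ (m/n)^{1-2/p}\big\}\ge c'\,m^{1/3-2/(3p)}.$$

**Case $p<2$.** Put $q=\min\{p/(p-1),4\}>2$, with $q=4$ when $p=1$, and let $n=\lceil m^{2/q}\rceil$. Take $z_t=g_t/\sqrt n$, where the $g_t$ are independent standard Gaussian vectors in $\mathbb R^m$. Let $\Gamma$ be the matrix with rows $g_t$.

Chevet's inequality (Vershynin, 2018, Section 8.7) says that, for any subset $K'$ of the Euclidean unit ball,
$$\mathbf E\sup_{\theta\in K'}\|\Gamma\theta\|\le C\Big(\sqrt n+\mathbf E\sup_{\theta\in K'}\langle\theta,g_1\rangle\Big).$$
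For $K'=\mathbb B_p^m$, the last expectation is at most $\mathbf E\|g_1\|_q\le Cm^{1/q}\le C\sqrt n$. The supremum on the left is a 1-Lipschitz function of $\Gamma$, so its variance is at most one. Hence the right side of (4) has bounded expectation.

Let $\theta=e_\iota$, with $\iota$ uniform on $\{1,\dots,m\}$, and put $L=\mathbf E\Lambda_n$. By exactness, the variables
$$\xi_t=\operatorname{sgn}(X_t)\operatorname{sgn}(g_{t,\iota})$$
are i.i.d. signs. Their mean is $\alpha=\mathbf E[2\Phi(|g_{1,1}|/\sqrt n)-1]\ge c_0/\sqrt n$, for an absolute constant $c_0>0$. Set
$$\ell=\tfrac12\log(m/n),\qquad Z=\sum_{t\le n}\mathbf 1\{\Lambda_{t-1}\le\ell\}\,\xi_t .$$
We bound $\mathbf EZ$ in both directions.

For a history $v$ before round $t$, let $\chi_v(i)$ be the expectation, over $g_t$, of $\operatorname{sgn}(\tilde X_t)\operatorname{sgn}(g_{t,i})$. The functions $\operatorname{sgn}(g_{t,i})$ are orthonormal, so Bessel's inequality gives $\sum_i\chi_v(i)^2\le1$.

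The index $\iota$ is independent of $(S,z^{t-1})$. Summing over the at most $2^\ell$ short transcripts of Lemma 4.1(b) therefore gives
$$\mathbf E\big[\mathbf 1\{\Lambda_{t-1}\le\ell\}\,\chi_{V_{t-1}}(\iota)^2\big]\le2^\ell/m.$$
The vector $g_t$ is independent of $(\iota,V_{t-1})$. The Cauchy–Schwarz inequality and Lemma 4.1(c) now yield
$$\mathbf EZ\le n\sqrt{2^\ell/m}+2L=\sqrt n\,(n/m)^{1/4}+2L.\tag{5}$$

The terms omitted from $Z$ form a final segment of $\xi_1,\dots,\xi_n$. This segment is empty unless $\Lambda_n>\ell$, an event of probability $\delta\le L/\ell$. Doob's inequality, applied in reverse order, gives
$$\mathbf E\max_k\Big|\sum_{t=k}^n(\xi_t-\alpha)\Big|^2\le4n.$$
By the Cauchy–Schwarz inequality,
$$\mathbf EZ\ge n\alpha(1-\delta)-2\sqrt{n\delta}.\tag{6}$$

Combining (5) and (6), we obtain
$$c_0(1-\delta)-2\sqrt\delta\le(n/m)^{1/4}+2L/\sqrt n.$$
Choose an absolute $\delta_0>0$ such that the left side is at least $c_0/2$ whenever $\delta\le\delta_0$. If $L\le\delta_0\ell$, then $\delta\le\delta_0$, while the right side tends to zero as $m\to\infty$. This is impossible for large $m$. Hence $L>\delta_0\ell\ge c_p\log m$. $\square$
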